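# A critical jammed phase in the ground state of the linear perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamming criticality usually requires tuning a parameter. Franz, Sclocchi and Urbani found, from simulations and a scaling ansatz, that the spherical perceptron with a linear cost is critical in a whole phase. We prove that such a phase exists for Gaussian patterns, starting from the recently established formula for the free energy. At every point of positive energy outside the convex region, all local minima are exactly isostatic with high probability. In the ground state, the limiting gap density diverges on both sides of zero, between two powers with exponents in $(1/3,1/2)$. The density of contact forces, defined by removing a smoothing of the cost after the thermodynamic limit, vanishes at both edges, between two powers with exponents in $(0,1)$. The two densities obey Wyart's marginal stability relation up to constant factors, and the two gap singularities have the same amplitude ratio as the two force singularities. These results use no ansatz and no numerical input. We obtain the exact exponents, those of jammed spheres, only under the further assumption that the order parameter is regularly varying.

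*Introduction –* A packing of spheres at jamming has as many contacts as degrees of freedom. The density of its small gaps diverges like $h^{-\gamma}$, and that of its weak forces vanishes like $f^\theta$. Wyart argued that stability requires $\gamma\ge 1/(2+\theta)$ and that this bound is attained [1]. Full replica symmetry breaking (RSB) gives $\gamma_J\simeq0.41269$ and $\theta_J\simeq0.42311$, both for spheres in infinite dimension [2] and for the non-convex perceptron [3]. With a harmonic cost, these singularities are cut off as soon as the energy is positive.

Franz, Sclocchi and Urbani [4] observed that a linear cost behaves differently. Far above jamming they found isostatic minima with four power laws, for positive gaps, negative gaps, forces near $0$ and forces near $1$. They explained this by a scaling solution of the RSB equations, and later found the same behavior in linear soft spheres [5].

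Rigorous work has so far concerned the jamming transition itself. Parisi and Zamponi [6] derived $\gamma=1/(2+\theta)$ from the scaling equations. The free energy of the spherical perceptron was determined in [7]. The closest result to ours is [8], a computer-assisted derivation of $\gamma_J$ and $\theta_J$ for the cumulative distributions at one point of the jamming line, with margin $-1$ and harmonic cost. To our knowledge, criticality had not been proved at any point of positive energy.

Here we prove it for the ground state in the entire non-convex jammed phase. The main new tool is a correlation inequality that compares the RSB equations at two arbitrary scales.

*The model –* Let $w\in\mathbb R^N$ satisfy $|w|^2=N$, and let $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors, with $M=\lfloor\alpha N\rfloor$. The gaps are $h_\mu=\xi^\mu\cdot w/\sqrt N-\sigma$, and a contact is a gap equal to zero. For $\varepsilon\ge0$ set

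$$H_\varepsilon[w]=\sum_\mu \ell_\varepsilon(h_\mu),\qquad \ell_\varepsilon(h)=\max_{0\le f\le1}\Big(-fh-\frac{\varepsilon f^2}2\Big).\tag{1}$$

The linear cost is $H=H_0$. For $\varepsilon>0$ this is the smoothing used in [4], and the forces are $\hat f_\mu=-\ell_\varepsilon'(h_\mu)\in[0,1]$. The ratio $\min H/N$ converges in probability to a number $e(\alpha,\sigma)$ (Appendix A).

Let $z$ be standard normal. If $\alpha\,\mathbb E(\sigma-z)_+^2>1$, define $\chi_{RS}$ and $c_{RS}$ by

$$\alpha\,\mathbb E\min\{(\sigma-z)_+,\chi_{RS}\}^2=1,\qquad c_{RS}=\alpha\,\mathbb P(0<\sigma-z<\chi_{RS}).\tag{2}$$

This is the replica symmetric solution [9]. The **convex phase** is the set where it exists and $c_{RS}\le1$. The **glassy phase** is the rest of the region $e>0$. It contains every point with $e>0$ and $\sigma\le0$, and for each $\sigma$ it contains all large $\alpha$.

Constants $c,C$ may depend on $(\alpha,\sigma)$ unless called absolute, and $\asymp$ means equality up to such constants.

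*Results –* The first theorem identifies the limiting laws and counts the contacts.

**Theorem 1.** *Let $(\alpha,\sigma)$ lie in the glassy phase.*

*(a) With probability tending to one, every local minimum of $H$ has exactly $N-1$ contacts.*

*(b) There are random variables $g\in\mathbb R$ and $f\in[0,1]$ with $\mathbb P(g=0)=\mathbb P(0<f<1)=1/\alpha$ and the following properties. For any configurations with $H/N\to e$ in probability, the empirical law of the gaps converges weakly, in probability, to the law of $g$. For minimizers of $H_\varepsilon$, the empirical law of the forces converges to the law of $f$ as first $N\to\infty$ and then $\varepsilon\to0$.*

Let $\rho$ be the density of $g$ away from $0$, and $\rho_f$ the density of $f$ given $0<f<1$. We show that both exist. The following statements hold for suitable versions of them.

**Theorem 2.** *There are absolute constants $\frac13<\gamma_1\le\gamma_2<\frac12$ with the following property. Put $\theta_i=1/\gamma_i-2\in(0,1)$. At every point of the glassy phase, for small $h,t>0$,*

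$$c\,h^{-\gamma_1}\le\rho(\pm h)\le C\,h^{-\gamma_2},\qquad c\,t^{\theta_1}\le\rho_f(t),\ \rho_f(1-t)\le C\,t^{\theta_2},\tag{3}$$

$$\rho_f\big(1/\rho(h)\big)\asymp h\,\rho(h)^2.\tag{4}$$

*Moreover, the following limits exist and are equal:*

$$\lim_{h\downarrow0}\frac{\rho(h)}{\rho(-h)}=\lim_{t\downarrow0}\frac{\rho_f(t)}{\rho_f(1-t)}\in(0,\infty).\tag{5}$$

Consequently, if one of the four exponents $\gamma_\pm,\theta,\theta'$ of [4] exists as a ratio of logarithms, then all four exist, with $\theta'=\theta$ and $\gamma_+=\gamma_-=1/(2+\theta)$. The phase boundary is sharp: in the convex phase, $\rho$ is bounded and $\rho_f$ is bounded away from zero (Section A.4).

*Theory –* Let $W$ be a Brownian motion in the overlap variable $q\in[0,1]$. We write everything else as a function of $s=1-q$. Dots denote derivatives in $s$, and primes derivatives in space.

The order parameter belongs to the set $\mathcal L$ of continuous, concave, nondecreasing functions $\lambda:[0,1]\to[0,\infty)$ with $\int ds/\lambda<\infty$. It is the function $\hat\lambda$ of [4]. Put

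$$y=\dot\lambda,\qquad r=\frac{s\,y}{\lambda}\in[0,1],\qquad \phi=\frac{\sqrt s}{\lambda}.$$

For $Z=\mathbb EZ+\int a\,dW$ in $L^2$, define $\Lambda Z=\lambda(1)\mathbb EZ+\int\lambda a\,dW$. When $e>0$ we show that

$$e=\max_{\lambda\in\mathcal L,\ 0\le f\le1}\mathcal J(\lambda,f),\qquad \mathcal J=\alpha\,\mathbb E[f(\sigma-W_1)]-\frac\alpha2\langle f,\Lambda f\rangle-\frac12\int_0^1\frac{ds}\lambda ,\tag{6}$$

where $f$ ranges over functionals of $W$. The maximizer is unique. Its $f$, together with $g=W_1-\sigma+\Lambda f$, is the pair of Theorem 1. It is described by the equations

$$\dot m=\tfrac12m''+\frac rs\,m(1+m'),\qquad -\dot P=\tfrac12P''-(bP)',\qquad b=\frac rs\,m.\tag{7}$$

The function $k=-m'$ is close to $1$ on contacts and close to $0$ on open gaps. As in [6], the undecided constraints are counted by

$$K(s)=\int P\,k(1-k)\,dx .$$

Two estimates on $K$ drive the proof. Stationarity of (6) forces $K\asymp\lambda$ wherever $y$ varies. The correlation inequality shows that $K$ cannot decay faster than $\sqrt{s/\lambda}$. Together they give $\lambda\gtrsim s^{1/3}$, and the singular densities follow.

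**Theorem 3.** *In the glassy phase, $\rho(h)\asymp\lambda(h^2)/h$, and $y$ is nonconstant on $[s/C,s]$ for every small $s$. If in addition $\lambda$ is regularly varying at $0$, then*

$$\rho(\pm h)=h^{-\gamma_J+o(1)},\qquad \rho_f(t),\ \rho_f(1-t)=t^{\theta_J+o(1)}.$$

The additional hypothesis is weaker than the assumption $y\sim{\rm const}\cdot s^{-1/\kappa}$ made in [4]. We have not proved it.

Several tools come from earlier work. Martingale forms of Parisi functionals appear in [10] and [8]. The Fisher–KPP equation for $k$ is used in [6]. The barrier $m_*$ below, and the comparison of small-gap and small-force masses with the susceptibility, appear at jamming in [8]. From [7] we use only the free energy formula. Results of [8] enter only in the conditional part of Theorem 3.

*Conclusions –* The ground state of the linear perceptron is isostatic, marginally stable and singular on an open set of parameters. Equation (5) gives a test of this picture that requires no fitted exponent.

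Three questions remain open. The first is the regular variation of $\lambda$. The contraction argument of [8] is a natural route, but we have not verified that it applies here. The second is whether the limits $N\to\infty$ and $\varepsilon\to0$ commute for the forces. The third is whether Theorem 2 holds for the excited minima reached by local algorithms, for which we prove only isostaticity.

## Appendix A. From ground states to the variational problem

### A.1 The ground state energy

We use the main theorem of [7]. For bounded continuous $\ell$ and $\beta>0$, and with the uniform probability measure on the sphere, $N^{-1}\log\int e^{-\beta\sum\ell(h_\mu)}dw$ converges in probability to

$$\inf_u\Big\{\alpha\sup_v\mathbb E\Big[-\beta\ell\Big(W_1-\sigma+\!\int_0^1\! uv\,dq\Big)-\frac12\!\int_0^1\! uv^2dq\Big]+\frac12\int_0^1\Big(\frac1{\int_q^1u}-\frac1{1-q}\Big)dq\Big\}.\tag{A1}$$

Here $u:[0,1]\to[0,1]$ is nondecreasing and $v$ is progressively measurable with finite cost. Define

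$$V_\ell(\lambda)=\inf_{Z\in L^2}\Big\{\mathbb E\,\ell(W_1-\sigma+Z)+\tfrac12\langle Z,\Lambda^{-1}Z\rangle\Big\},\qquad \mathcal E_\ell(\lambda)=\alpha V_\ell(\lambda)-\frac12\int_0^1\frac{ds}\lambda .$$

**Lemma 1.** *If $\ell$ is Lipschitz and bounded below, then $N^{-1}\min_w\sum\ell(h_\mu)\to\sup_{\mathcal L}\mathcal E_\ell$ in probability.*

*Proof.* Suppose first that $\ell$ is bounded. With the squared norm $\mathbb E\int uv^2$, the map $A:v\mapsto\int uv\,dq$ has adjoint $Z\mapsto(\mathbb E[Z|\mathcal F_q])_q$. Hence $\beta AA^*=\Lambda$ for $\lambda(s)=\beta\int_{1-s}^1u$, and the least squared norm of a solution of $Av=Z$ is $\beta\langle Z,\Lambda^{-1}Z\rangle$. So $-1/\beta$ times (A1) equals

$$e_\beta=\sup_\lambda\Big\{\alpha V_\ell(\lambda)-\frac12\int_0^1\Big(\frac1\lambda-\frac1{\beta s}\Big)ds\Big\},$$

the supremum being over concave nondecreasing $\lambda\le\beta s$.

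Replacing $\lambda\in\mathcal L$ by $\min(\lambda,\beta s)$ gives $e_\beta\ge\sup\mathcal E_\ell$. Conversely, let $\lambda\le\beta s$ and $\eta>0$. The quadratic form of $(\Lambda+\eta)^{-1}$ is the infimal convolution of those of $\Lambda^{-1}$ and $\eta^{-1}$. Therefore $V_\ell(\lambda+\eta)\ge V_\ell(\lambda)-\eta\,{\rm Lip}(\ell)^2/2$. Also

$$\frac1{\lambda+\eta}\le\frac1\lambda-\frac1{\beta s}+\frac1{\beta s+\eta}.$$

Letting $\beta\to\infty$ and then $\eta\to0$ gives $e_\beta\to\sup\mathcal E_\ell$.

With high probability the pattern matrix has norm $O(\sqrt N)$, so the energy is $C\sqrt N$-Lipschitz in $w$. A cap of radius $\delta\sqrt N$ has measure at least $(\delta/3)^N$. The free energy and the minimum energy per coordinate therefore differ by at most $C\delta+\beta^{-1}\log(3/\delta)$. This proves the bounded case.

In general, use $0\le\ell-\min(\ell,L)\le\ell^2/L$. Truncation changes the energy by $O(N/L)$, uniformly in $w$. For each $\lambda$ we have $V_{\min(\ell,L)}(\lambda)\uparrow V_\ell(\lambda)$, because near-minimizers $Z$ are bounded in $L^2$. The suprema over $L$ and $\lambda$ commute. ∎

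### A.2 The law of the gaps

Fix $\lambda$ and $\varepsilon\ge0$, and let $\mathcal J_\varepsilon=\mathcal J-\frac{\alpha\varepsilon}2\mathbb Ef^2$. This is strictly concave in $f$. Its maximizer is characterized by

$$\ell_\varepsilon(g)=-fg-\varepsilon f^2/2,\qquad g=W_1-\sigma+\Lambda f.\tag{A2}$$

Inserting this $f$ in (1) gives, for every $Z$,

$$\alpha\,\mathbb E\,\ell_\varepsilon(W_1-\sigma+Z)+\frac\alpha2\langle Z,\Lambda^{-1}Z\rangle-\frac12\int\frac{ds}\lambda\ \ge\ \mathcal J_\varepsilon(\lambda,f)+\frac{\alpha\|Z-\Lambda f\|^2}{2\lambda(1)},\tag{A3}$$

with equality at $Z=\Lambda f$. Thus $\mathcal E_{\ell_\varepsilon}(\lambda)=\max_f\mathcal J_\varepsilon$.

Assume $e>0$ and $\varepsilon$ small. The constant $Z=\lambda(1)^{1/4}$ shows that $V_{\ell_\varepsilon}(\lambda)\to0$ as $\lambda(1)\to\infty$, so $\lambda(1)$ is bounded along a maximizing sequence. Along a subsequence, $\lambda$ converges locally uniformly on $(0,1]$ and $f$ converges weakly. The functional $\mathcal J_\varepsilon$ is upper semicontinuous for this convergence. Hence a maximizer $(\lambda,f)$ exists, and (6) holds.

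For bounded Lipschitz $\psi$, inequality (A3) gives

$$\mathcal E_{\ell_\varepsilon+t\psi}(\lambda)\ge\mathcal E_{\ell_\varepsilon}(\lambda)+\alpha t\,\mathbb E\psi(g)-Ct^2 .$$

Apply Lemma 1 to $\ell_\varepsilon+t\psi$, evaluate the perturbed energy at a near-minimizer of $H_\varepsilon$, and let $t\to0$ from both sides. This yields $M^{-1}\sum\psi(h_\mu)\to\mathbb E\psi(g)$. For $\varepsilon>0$, the empirical law of the forces therefore converges to that of $-\ell_\varepsilon'(g)=f$.

### A.3 Stationarity and the diffusion

Now let $\varepsilon=0$, and let $(\lambda,f)$ be a maximizer. Write $\lambda(s)=\chi+\int_{(0,1]}\min(s,t)\,\nu(dt)$, and let $\mathcal S$ be the support of $\nu$ in $(0,1]$. With $f_s=\mathbb E[f|\mathcal F_{1-s}]$, set

$$\Gamma(s)=\alpha\,\mathbb Ef_s^2-\int_s^1\frac{dt}{\lambda^2},\qquad\Psi(s)=\int_0^s\Gamma .$$

Keep $f$ fixed. Adding a positive constant to $\lambda$, adding an atom to $\nu$, and rescaling $\lambda$ give respectively

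$$\Gamma(0)\ge0,\qquad\Psi\ge0,\qquad\chi\Gamma(0)+\int\Psi\,d\nu=0.\tag{A4}$$

The first inequality implies that $T(s):=\int_0^s dt/\lambda^2$ is finite. Hence $\phi(s)^2\le T(s)\to0$ as $s\to0$. Since $\Gamma(1)=\alpha(\mathbb Ef)^2>0$, we have $\Psi(1)>0$. So $y=0$ on an interval $[s_0,1]$ with $s_0<1$.

Put $F=m/\lambda$, $G=x+m$, $k=-m'$ and $D_s=[-\lambda(s)/2,\infty)$. We call $-\lambda(s)/2$ the center.

**Lemma 2.** *The first equation in (7) has a solution for $s>0$, smooth in $x$, with these properties.*

*(i) The reflection $x\mapsto-\lambda(s)-x$ sends $F$ to $1-F$ and $G$ to $-G$. Everywhere, $0<k<1$, $|k'|\le4/\sqrt s$ and $0\le m\le\min(\lambda,\,x_-+\sqrt s)$.*

*(ii) On $D_s$ the function $k$ is nonincreasing, and*

$$0\le G\le\min\Big(\sqrt s,\frac s{|x|}\Big),\quad 1-k\le\frac{4s}{x^2}\quad(x<0);\qquad m\le\sqrt s\,e^{-x^2/2s},\quad k\le2e^{-x^2/8s}\quad(x\ge0).$$

*(iii) For each $L$ and all small $s$, we have $k(1-k)\ge c_L$ on $|x|\le L\sqrt s$, where $c_L>0$ depends only on $L$.*

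*(iv) Let $dX=b\,dq+dW$, started from $-\sigma$ at $s=1$. Then $F(s,X_s)$ and $G(s,X_s)$ are martingales converging to $f$ and $g$, with increments $-k\,dW/\lambda$ and $(1-k)\,dW$.*

*Proof.* First replace $y$ by $\min(y,n)$ and $\chi$ by $\chi+1/n$. Solve the viscous Burgers equation $\dot F=\frac12F''+yFF'$ with $F(0,x)=\min(1,x_-/\chi)$. The equation and the data are invariant under the reflection, and $0\le F\le1$. With $\mathcal D=\partial_s-\frac12\partial_x^2-b\,\partial_x$,

$$\mathcal DF=\mathcal DG=0,\qquad\mathcal Dk=\frac rs\,k(1-k),\qquad\mathcal Dk'=\frac rs(1-3k)k'.\tag{A5}$$

The maximum principle gives $0\le k\le1$. Since $k'$ vanishes at the center, it also gives $k'\le0$ on $D_s$. The function $G$ is nondecreasing and vanishes at the center, so $G\ge0$ on $D_s$.

Let $\Phi$ be the normal distribution function. Then $m_*=s\,\partial_x\log\Phi(x/\sqrt s)$ solves (7) with $r=1$. It starts from $x_-$ and satisfies $-1\le m_*'\le0$. Since $r\le1$,

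$$\mathcal D(m-m_*)\le\frac rs(1+m_*')(m-m_*),$$

so $m\le m_*$. Mills' inequality now gives the bounds on $m$ and $G$. Those on $k$ follow by convexity: $k(x)\le2m(x/2)/x$ for $x>0$, and $1-k(x)\le2G(x/2)/|x|$ for negative $x\in D_s$.

Start $X$ from $(s,x)$. Itô's formula for $k^2$ gives $\int_{s/2}^s\mathbb E\,k'(t,X_t)^2dt\le2$. The last equation in (A5) gives $|k'(s,x)|\le2\,\mathbb E|k'(t,X_t)|$ for $t\in[s/2,s]$. Hence $|k'|\le4/\sqrt s$.

All these bounds are uniform in $n$. Interior parabolic estimates give a subsequential limit, and the strong maximum principle gives $0<k<1$.

For (iii), note that $0\le b\le(x_-+\sqrt s)/s$. By Girsanov's theorem, over a bounded range of $\log s$, the process $X_s/\sqrt s$ follows any fixed tube with probability bounded below, independently of $\lambda$. We call this the *tube estimate*. By (A5),

$$k(s,x)\ge\mathbb E\,k(s/2,X_{s/2}),\qquad 1-k(s,x)\ge\tfrac12\,\mathbb E[1-k(s/2,X_{s/2})].$$

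By (ii), $k(s/2,\cdot)\ge\frac12$ on $[-3\sqrt s,-2\sqrt s]$, and $k(s/2,\cdot)\le\frac12$ beyond $3\sqrt s$. This proves (iii).

The increments in (iv) follow from (A5). They show that the limits $\tilde f,\tilde g$ satisfy $\tilde g=W_1-\sigma+\Lambda\tilde f$. If $\tilde g>0$, then eventually $X_s>0$ and $F\le\phi(s)$, so $\tilde f=0$. By reflection, $\tilde f=1$ if $\tilde g<0$. This is (A2), so $(\tilde f,\tilde g)=(f,g)$. ∎

Let $P(s,\cdot)$ be the density of $X_s$, and put $k_s=k(s,X_s)$. Thus $K=\mathbb E\,k_s(1-k_s)$.

**Lemma 3.** *In the glassy phase, $\chi=0$ and $\mathcal S$ accumulates at $0$. There is $\zeta>0$ such that the function $n=\alpha K/(\zeta\lambda)$ satisfies*

$$n(s)\ge1,\qquad\int_0^sn(t)\,dt=s,\qquad\alpha\,\mathbb Ek_s=1+\zeta\lambda(s)\qquad(s\in\mathcal S).\tag{A6}$$

*Proof.* By (A4), the points of $\mathcal S$ are interior minima of $\Psi$. So $\Gamma=0$ and $\dot\Gamma\ge0$ there. Itô's formula gives

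$$\dot\Gamma=\frac{1-\alpha\mathbb Ek_s^2}{\lambda^2},\qquad\frac d{ds}\,\frac{\alpha\mathbb Ek_s-1}\lambda=y\dot\Gamma .$$

Since $\Gamma\,dy=0$, there is a constant $\zeta$ with $(\alpha\mathbb Ek_s-1)/\lambda=\zeta+y\Gamma$. Using $\chi\Gamma(0)=0$, we obtain

$$\frac{\alpha K}\lambda=\zeta+y\Gamma+\lambda\dot\Gamma,\qquad\int_0^s\frac{\alpha K}\lambda\,dt=\zeta s+\lambda(s)\Gamma(s).\tag{A7}$$

If $\mathcal S$ is nonempty, the second identity shows that $\zeta>0$. If $\mathcal S$ is empty, then $\lambda\equiv\chi$, and $\Gamma(0)=0$ is equation (2). Then $\zeta=(c_{RS}-1)/\chi$, which is again positive in the glassy phase. Now (A6) follows.

Suppose $\chi>0$. Since $-b'\le y/\lambda$, the density $P$ stays bounded as $s\to0$, so $K=O(\sqrt s)$ by Lemma 2(ii). Then (A7) makes $\Gamma$ negative near $0$, contradicting $\Psi\ge0$. So $\chi=0$. Finally, $\lambda$ cannot be linear near $0$, because $1/\lambda$ is integrable. ∎

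### A.4 Uniqueness, forces, and the convex phase

Let $(\lambda^1,f^1)$ and $(\lambda^2,f^2)$ be maximizers. The harmonic mean of $\lambda^1$ and $\lambda^2$ lies in $\mathcal L$, and the left side of (A3) is affine in $1/\lambda$. So the optimal $Z$ for the harmonic mean is optimal for both, and $\Lambda^1f^1=\Lambda^2f^2$.

The two processes $k_s$ therefore coincide, and so do their drifts. By (A5), $r^1=r^2$, so $\lambda^1=c\lambda^2$ and $f^2=cf^1$. Both $f^i$ equal $1$ on $\{g<0\}$, which has positive probability because $g\le W_1-\sigma+\lambda^1(1)$. Hence $c=1$.

Let $(\lambda^\varepsilon,f^\varepsilon)$ maximize $\mathcal J_\varepsilon$. As $\varepsilon\to0$ these pairs form a maximizing sequence for $\mathcal J$, so $f^\varepsilon\to f$ weakly. Comparing the two maximizers gives $\|f^\varepsilon\|\le\|f\|$, so the convergence is strong. This proves the convergence claims of Theorem 1(b).

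In the convex phase, take $Z=\min\{(\sigma-W_1)_+,\chi_{RS}\}$. Its integrand $-k_s$ satisfies $\alpha\mathbb Ek_s^2\le\alpha\mathbb Ek_s=c_{RS}\le1$. Hence, for every $\lambda$,

$$\alpha\langle Z,\Lambda^{-1}Z\rangle-\int\frac{ds}\lambda\le\frac{\alpha\mathbb EZ^2-1}{\lambda(1)}=0 .$$

Equality holds for $\lambda\equiv\chi_{RS}$, and $Z$ is optimal for that choice. So this constant is the maximizer, and $\rho$ and $\rho_f$ are pieces of Gaussian densities.

## Appendix B. Bounds on the fullRSB equations at every scale

Throughout this appendix we are in the glassy phase, and $s'\le s$ are small.

### B.1 A monotone comparison density

Let $Y$ solve $dY_t=-b(t,Y_t)\,dt+dB_t$ for increasing $t$, with $Y_{s'}=x$ and $B$ a Brownian motion. The Feynman–Kac formula for (7) reads

$$P(s',x)=\mathbb E\big[\Omega\,P(s,Y_s)\big],\qquad\Omega=\exp\int_{s'}^s k(t,Y_t)\,r\,\frac{dt}t=\partial_xY_s\in\Big[1,\frac{\lambda(s)}{\lambda(s')}\Big].\tag{B1}$$

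Let $Q$ solve the same equation as $P$, with $Q(s_0,\cdot)=1$. It also satisfies (B1), and it is invariant under the reflection. On $D_s$, the derivative $Q'$ solves a linear equation with zero initial and boundary data and source $(r/s)k'Q\le0$. Hence $Q$ is nonincreasing on $D_s$.

Clearly $P\le CQ$. For the converse, put $R=\lambda(1)+1$. The total drift of $Y$ is at most $\lambda(1)$, so (B1) gives $P(s,\pm R)\ge c$ and $\int_{-R}^RQ\le3R$. By monotonicity, $Q(s,\pm R)\le3R$.

The ratio $P/Q$ solves a parabolic equation without zeroth-order term. The minimum principle therefore gives $P\asymp Q$ on $[-R,R]$, uniformly in $s$. With Lemma 2(ii) and (iii),

$$K(s)\asymp\hat K(s):=\int_{D_s}Q\,k(1-k)\,dx.\tag{B2}$$

### B.2 The correlation inequality

**Lemma 4.** *There is an absolute constant $c_1>0$ such that, for every $\epsilon\in(0,\frac14)$ and all sufficiently small $s'\le s$,*

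$$\frac{\hat K(s')}{\sqrt{s'}}\ge c_\epsilon\,\frac{\hat K(s)}{\sqrt s}\,\exp\int_{s'}^s\Big(\frac{1-\epsilon}2\,r+c_1r^2\Big)\frac{dt}t ,\tag{B3}$$

*where $c_\epsilon>0$ depends only on $\epsilon$.*

*Proof.* Since $G'=1-k$, Lemma 2(iii) gives $\delta=\delta(\epsilon)\in(0,1)$ such that $G(t,x)\ge\delta\sqrt t$ for $x\ge-2\sqrt{t/\epsilon}$. By Lemma 2(ii), $k\ge1-\epsilon$ wherever $|G|<\delta\sqrt t$.

For $t\ge s'$, let $j$ solve $\mathcal Dj=0$, starting from $G(s',\cdot)/(\delta\sqrt{s'})$ truncated to $[-1,1]$. This solution is odd about the center and nondecreasing, so $j'$ is a probability density on $D_t$. Set $I(t)=\int_{D_t}Qj'\,dx$. Integration by parts on the whole line gives

$$-\dot I=\frac rt\int_{D_t}k\,Q\,j'\,dx\ \ge\ \frac rt\,I\int_{D_t}k\,j'\,dx.\tag{B4}$$

The inequality is Chebyshev's, since both $k$ and $Q$ are nonincreasing on $D_t$.

*The scale $s'$.* We have $k\ge\frac12$ on the support of $j'(s',\cdot)$. Hence $I(s')\le2\hat K(s')/(\delta\sqrt{s'})$.

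*The scale $s$.* Start $X$ from $(t,x)$ with $x\ge0$. The nonnegative martingale $F$ starts below $\phi(t)$ and equals $\frac12$ at the center. So $X$ reaches the center with probability at most $2\phi(t)$. Its drift is nonnegative, and $j(s',\cdot)=1$ on $[0,\infty)$. Thus $j(t,x)\ge\Phi(x/\sqrt t)-2\phi(t)$, and in particular

$$j(t,0)\ge\tfrac14,\qquad j(t,\sqrt t)>\tfrac34 .\tag{B5}$$

The maximum principle between the center and $x=0$ now gives $G\le4\sqrt s\,j$ there, for $t\le s$. Consequently, at time $s$,

$$\int_{-\lambda/2}^xk(1-k)\le8\sqrt s\,j(s,x)\qquad(x\in D_s).$$

Indeed, the integral is at most $G(s,x)$ for $x\le0$, and it is always at most $G(s,0)+m(s,0)\le2\sqrt s$. Since $Q$ is a positive mixture of indicators of intervals $[-\lambda/2,x]$, we get $\hat K(s)\le8\sqrt s\,I(s)$.

*Intermediate scales.* The function $d=k-(1-\epsilon)(1-j)$ is nonnegative on $D_{s'}$ and along the center. It satisfies $\mathcal Dd=(r/t)k(1-k)$. So $d\ge0$ on $D_t$.

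Now take $t\ge2s'$ and $|x|\le4\sqrt t$. By the tube estimate, $X$ stays in $[-5\sqrt t,5\sqrt t]$ down to time $t/2$ with probability bounded below. Since $r/t=y/\lambda$ is nonincreasing, its integral over $[t/2,t]$ is at least $r(t)/2$. Lemma 2(iii) then gives $d\ge c_0r(t)$, with $c_0\in(0,\frac14]$ absolute.

If instead $x<-4\sqrt t$ and $j\ge\frac12$, then $k\ge\frac34$ and $d\ge\frac14$. By (B5), these two cases cover the set $\{\frac12\le j\le\frac34\}$. Under $j'dx$, the variable $j$ is uniform on $[0,1]$. Therefore

$$\int_{D_t}k\,j'\,dx\ge\frac{1-\epsilon}2+\frac{c_0}4\,r(t)\qquad(t\ge2s').$$

Integrating (B4) proves (B3) with $c_1=c_0/4$. The interval $[s',2s']$ costs only a constant factor. ∎

### B.3 The upper growth bound for $\lambda$

Fix $\epsilon=c_1/2$. Since $\log(\lambda(s)/\lambda(s'))=\int_{s'}^sr\,dt/t$, (B2) and (B3) give

$$n(s')\ge c\,n(s)\exp\int_{s'}^s\omega(r)\frac{dt}t,\qquad\omega(r)=\frac{3-\epsilon}2\,r+c_1r^2-\frac12 .\tag{B6}$$

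We have $\omega(1)>1$ and $\omega(\frac13)>0$, so the positive root $a_1$ of $\omega$ is less than $\frac13$. By (B6), $n\ge c\,n(s)$ on $[s/2,s]$. Together with (A6), this gives $n\asymp1$ on $\mathcal S$.

Consider a plateau of $y$, that is, a component $(s_1,s_2)$ of the complement of $\mathcal S$ near $0$. On it, $\lambda(t)=y\,(t+p)$ with $p\ge0$. Let $s_*$ be the point of $[s_1,s_2]$ nearest to $p$. Then $\int_{s_*}^{s_2}(1-r)\,dt/t\le1$, and (B6) gives

$$s_2\ge\int_{s_*/2}^{s_*}n\,dt\ge c\,s_*\,(s_2/s_*)^{\omega(1)}.$$

Hence $s_2\le Cs_*$. Since $\lambda(s_*)\le2\lambda(s_1)$, the function $\lambda$ changes by a bounded factor across each plateau.

For $s',s\in\mathcal S$, the integral in (B6) is bounded above. By convexity, $\omega(r)\ge\omega'(a_1)(r-a_1)$. Therefore

$$\lambda(s)/\lambda(s')\le C\,(s/s')^{a_1}.\tag{B7}$$

The plateau bound extends (B7) to all $s'\le s$. In particular,

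$$\phi(s')\le C(s'/s)^{1/6}\phi(s),\qquad T(s)\le C\phi(s)^2.\tag{B8}$$

### B.4 Balance at all scales

Differentiating (B1) for $Q$, and using Lemma 2(i) and (B7), gives

$$|\partial_x\log Q(s,x)|\le\int_s^{s_0}\frac4{t^{3/2}}\frac{\lambda(t)}{\lambda(s)}\,dt\le\frac C{\sqrt s}.\tag{B9}$$

Next we control $Y$. Its drift is nonpositive, and $U=-Y/\lambda$ satisfies

$$dU=\frac{r\,G}{t\lambda}\,dt-\frac{dB}\lambda ,\tag{B10}$$

where $G\le\sqrt t$ whenever $Y\le0$. Integrate the equation for $Y$ or for $U$, according to the sign of $Y_s$, from the last zero of $Y$ (or from $s'$ if there is none). By (B8),

$$\frac{|Y_s|}{\sqrt s}\le\frac{x_+}{\sqrt s}+\frac{x_-}{\lambda(s')\phi(s)}+\Xi,\qquad\mathbb P(\Xi>L)\le Ce^{-cL^2}.\tag{B11}$$

This remains true if a drift bounded by $C/\sqrt t$ is added to $Y$. Combining (B1), (B9) and (B11),

$$c\,Q(s,0)\le Q(s',0)\le C\,\frac{\lambda(s)}{\lambda(s')}\,Q(s,0).\tag{B12}$$

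For negative $x\in D_s$, optional stopping gives $G(s,x)\le\sqrt s\;\mathbb P(X\text{ hits }0)$. To hit $0$, the martingale $F$ must fall from at least $\phi(s)|x|/\sqrt s$ to at most $C\phi(s)$. Its quadratic variation is at most $T(s)\le C\phi(s)^2$, so this has probability at most $Ce^{-cx^2/s}$. By convexity of $G$ and Lemma 2(ii),

$$k(1-k)\le Ce^{-cx^2/s}\quad\text{on }D_s.\tag{B13}$$

With (B9) and Lemma 2(iii), this yields $\hat K(s)\asymp\sqrt s\,Q(s,0)$.

Across a plateau, $\lambda$ changes by a bounded factor. By (B12), so do $Q(\cdot,0)$ and $n(t)/\sqrt t$. Since $n\asymp1$ at both ends, $s_2\le Cs_1$. This proves the claim about $y$ in Theorem 3. It also shows that $n\asymp1$ for all small $s$, that is,

$$Q(s,0)\asymp\frac{\lambda(s)}{\sqrt s}=\frac1{\phi(s)}.\tag{B14}$$

### B.5 The lower growth bound for $\lambda$

By (B12) and (B14), $\lambda(s)/\lambda(s')\ge c\,(s/s')^{1/4}$. The vanishing of the force density requires a strict improvement.

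Put $v_t=|Y_t|/\sqrt t$. By the preceding bound, (B8) and (B11), we can fix a large $\Delta$ such that

$$\lambda(\Delta t)\ge2\lambda(t),\qquad\mathbb E[v_{\Delta t}\,|\,Y_t]\le\tfrac14v_t+C_0.\tag{B15}$$

Let $\Theta(t,t')=\exp\big(-\int_t^{t'}(1-k)\,d\log\lambda\big)$, evaluated along $Y$. If $v_t\le4C_0$, the tube estimate for $Y$ and Lemma 2(iii) give $\mathbb E[\Theta(t,\Delta t)\,|\,Y_t]\le1-c$. If $v_t>4C_0$, then $\mathbb E[v_{\Delta t}\,|\,Y_t]\le v_t/2$. So for some small $\delta,c'>0$, in both cases

$$\mathbb E\big[\Theta(t,\Delta t)(1+\delta v_{\Delta t})\,\big|\,Y_t\big]\le(1-c')(1+\delta v_t).$$

Iterating from $Y_{s'}=0$ gives $\mathbb E\,\Theta(s',s)\le C(s'/s)^{2\eta}$ for some $\eta>0$. Now $\Omega=\Theta(s',s)\,\lambda(s)/\lambda(s')$ and $\Theta\le1$. The Cauchy–Schwarz inequality in (B1), with (B9) and (B11), gives

$$\lambda(s')Q(s',0)\le C(s'/s)^\eta\,\lambda(s)Q(s,0).$$

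By (B14), we conclude that

$$\lambda(s)/\lambda(s')\ge c\,(s/s')^{a_2},\qquad a_2=\tfrac14+\tfrac\eta2>\tfrac14.\tag{B16}$$

### B.6 The densities of gaps and forces

We claim that, uniformly in $s'\le s$,

$$Q(s',\sqrt s)\asymp Q(s,0),\qquad\lambda(s')\,Q\big(s',-\lambda(s')\phi(s)\big)\asymp\lambda(s)\,Q(s,0).\tag{B17}$$

From either starting point, $|Y_s|/\sqrt s\le1+\Xi$. The first lower bound and the second upper bound thus follow from (B1) and (B9).

For the first upper bound, let $\tau$ be the time at which $Y$ reaches $\sqrt s/2$, capped at $s$. Before $\tau$, Lemma 2(ii) gives $k\le2e^{-s/32t}$ and $b\le t^{-1/2}$. Hence $\Omega\le Cs/\tau$, and $\mathbb P(\tau\le t)\le e^{-s/32t}$ for $t\le s/64$. So $\Omega$ is bounded in $L^2$, and the Cauchy–Schwarz inequality applies.

For the second lower bound, consider the event $\sup_{t\le s}|\int_{s'}^tdB/\lambda|<\phi(s)/2$. By (B8), its probability is bounded below. While $U\in[\phi(s)/2,\frac12]$, the drift in (B10) lies between $0$ and $2/(\lambda^2\phi(s))$. On this event, therefore, $U$ stays in $[\phi(s)/2,C\phi(s)]$. Then

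$$-\log\Theta(s',s)\le\int_{s'}^s\frac{4\,dt}{\lambda^2U^2}\le\frac{16\,T(s)}{\phi(s)^2}\le C,$$

which proves the claim.

As $s'\to0$, we have $X_{s'}\to g$. Also $|F-\min(1,x_-/\lambda)|\le\phi$ by Lemma 2. So on $(0,1)$, the law of $f$ is the vague limit of the law of $-X_{s'}/\lambda(s')$. The approximating densities are locally uniformly bounded by Section B.1, so $\rho$ and $\rho_f$ exist. Since $P\asymp Q$ and $Q$ is symmetric, (B14) and (B17) give

$$\rho(\pm\sqrt s)\asymp\frac1{\phi(s)},\qquad\rho_f(\phi(s))\asymp\rho_f(1-\phi(s))\asymp\frac{\sqrt s}{\phi(s)^2}.\tag{B18}$$

With (B7) and (B16), this proves (3) for $\gamma_i=1-2a_i$, the relation (4), and $\rho(h)\asymp\lambda(h^2)/h$.

### B.7 The amplitude ratio

The ratio $P/Q$ is a bounded martingale along the process $Y^*$ obtained by adding the drift $\partial_x\log Q$ to $Y$. By (B9), both (B11) and (B15) hold for $Y^*$. Its rescaled drift is locally bounded, uniformly in $t$. Hence, given $|Y^*_t|\le L\sqrt t$, the density of $Y^*_{\Delta t}/\sqrt{\Delta t}$ is bounded below on $[-1,1]$.

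We use Harris' theorem in the form of [11]. A Markov kernel with a Lyapunov bound such as (B15), and a uniform minorization on a large sublevel set, strictly contracts a weighted total variation distance. The weight and the rate depend only on the constants in these bounds, so the contraction can be iterated over successive blocks $[t,\Delta t]$.

It follows that the oscillation of $P/Q$ on the set

$$\{(s',x):\ s'\le s,\ -\lambda(s')\phi(s)\le x\le\sqrt s\}$$

tends to zero with $s$. So $P/Q$ converges there to a constant $A_+$, which is positive by Section B.1. The same argument for the reflected density gives a constant $A_->0$. The displayed set contains both the small gaps and the small forces. Letting $s'\to0$ proves (5), with common value $A_+/A_-$.

The exponent $a_1$ is absolute by construction. The constants that determine $a_2$ depend on $(\alpha,\sigma)$ in only two ways. One is the oscillation of $\log(K/\hat K)$. The other is the part of the integral in (B9) away from $t=0$, which is $o(s^{-1/2})$. By the preceding paragraph and (B13), $K/\hat K\to A_++A_-$. Repeating Sections B.3–B.5 at sufficiently small scales therefore gives an absolute $a_2$. This completes the proof of Theorem 2.

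### B.8 The exponents under regular variation

We use the following facts from [8, Section 1.4]. For $0\le a\le0.41$, the equation

$$\tfrac12M_a''+B_aM_a'+(a-\tfrac12)M_a=0,\qquad B_a(z)=\tfrac z2+aM_a(z),\tag{B19}$$

has a solution with $-1\le M_a'\le0$ and $z_-\le M_a\le\Phi'/\Phi$. Let $E(a)$ be the lowest eigenvalue of $-\frac12\partial_z^2+\frac12(B_a^2+B_a')$. Then $E(a)=a$ has a root $a_*\in(0.2936533,\,0.2936535)$, and $\gamma_J=1-2a_*=1/(2+\theta_J)$.

Consider solutions $m_a$ of (7) with $r\equiv a<\frac12$, $-1\le m_a'\le0$ and $x_-\le m_a\le m_*$. For $a\le\bar a$, the maximum principle shows that $s^{-\bar a}\sup_x(m_a-m_{\bar a})_+$ is nonincreasing in $s$. It is at most $s^{1/2-\bar a}$, so it vanishes. Thus $\sqrt s\,M_a(x/\sqrt s)$ is the only such solution, and $M_a$ is nondecreasing in $a$.

Integrating (B19) from $z$ to $\infty$ gives

$$\tfrac12(B_a^2+B_a')=\frac{z^2}8+\frac14-a(1-a)\int_z^\infty M_a .$$

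So $E$ is nonincreasing, and $a_*$ is the only root in $[0,0.41]$.

Now suppose that $\lambda$ is regularly varying with index $a$. Then $a\in[a_2,a_1]$, and $r(s)\to a$ by concavity. By compactness and the uniqueness just proved, $m(s,\sqrt s\,z)/\sqrt s\to M_a(z)$ locally uniformly.

Multiplying the positive lowest eigenfunction by $e^{-\int B_a}$ gives $\psi>0$ with $\frac12\psi''+B_a\psi'=-E(a)\psi$. Both $\psi$ and $\psi'$ have Gaussian decay. Put $J(s)=\int Q(s,x)\,\psi(x/\sqrt s)\,dx$. With $z=x/\sqrt s$,

$$-s\dot J=\int Q\,\big[\tfrac12\psi''+(\tfrac z2+\sqrt s\,b)\psi'\big]dx .$$

By (B9) and dominated convergence, $s\dot J/J\to E(a)$. But $J\asymp\lambda$ by (B14). Hence $E(a)=a$, so $a=a_*$. Equation (B18) completes the proof of Theorem 3.

## Appendix C. Counting contacts

**In the limit.** On the event $\{g=0,f=0\}$, the process $X_s$ eventually lies in $[-\delta\lambda(s),\delta]$, for every $\delta>0$. By (B1), (B14), (B16) and (B17), the probability that $X_s$ lies in this interval is at most

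$$C\delta+C\lambda(s)+C\int_0^\delta h^{-1/2}dh .$$

So the event has probability zero, and the same holds for $\{g=0,f=1\}$. Lemma 2(ii) now gives $k_s\to\mathbf 1\{0<f<1\}=\mathbf 1\{g=0\}$ almost surely. Letting $s\to0$ along $\mathcal S$ in (A6) gives $\mathbb P(g=0)=1/\alpha$. This completes the proof of Theorem 1(b).

**At finite size.** The link between isostaticity and the sign of the Lagrange multiplier was noted in [4, 12]. To determine that sign, we show that the minimum of $H$ over the ball $|w|^2\le N$ is strictly smaller than its minimum over the sphere.

Let $z\in\mathbb R^M$ and $z'\in\mathbb R^N$ be independent standard Gaussian vectors. The convex Gaussian min-max theorem [13] gives, for every $t$,

$$\mathbb P\Big(\min_{\rm ball}H\ge t\Big)\le2\,\mathbb P\Big(\min_{|x|\le1}\max_{f\in[0,1]^M}\Big[\sigma\sum_\mu f_\mu-|x|\,z\cdot f+|f|\,z'\cdot x\Big]\ge t\Big).$$

Choose $x=-z'/|z'|$ and use $|f||z'|=\inf_{\chi>0}(\chi|f|^2+|z'|^2/\chi)/2$. The auxiliary value is then at most

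$$\sup_{\chi>0}\Big[\sum_\mu\ell_\chi(z_\mu-\sigma)-\frac{|z'|^2}{2\chi}\Big].$$

Divided by $N$, this converges to the supremum of $\mathcal E_{\ell_0}$ over constant functions, since the law of large numbers is uniform in $\chi$ by monotonicity. That supremum is less than $e$. Indeed, no constant is a maximizer by Lemma 3, and the limits at $\chi\to0$ and $\chi\to\infty$ are $-\infty$ and $0$. So $\min_{\rm ball}H<\min_{\rm sphere}H$ with high probability.

On this event, let $w$ be any local minimum on the sphere. The convex function $H$ has a subgradient $\zeta_Nw$ at $w$. If $\zeta_N\le0$, then $w$ would minimize $H$ on the ball. Hence $\zeta_N>0$.

Let $\mathcal A$ be the affine space on which the contacts of $w$ remain closed. Near $w$, the function $H$ is affine on $\mathcal A$. So for nearby $w'\in\mathcal A$ on the sphere,

$$H[w']-H[w]=\zeta_N\,w\cdot(w'-w)=-\tfrac12\zeta_N|w'-w|^2 .$$

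Thus $w$ is an isolated point of the intersection of $\mathcal A$ with the sphere. Almost surely, no intersection of constraint hyperplanes is tangent to the sphere, and no $N$ of them meet on it. Hence $\mathcal A$ is a line, and $w$ has exactly $N-1$ contacts. This proves Theorem 1(a). ∎
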